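# Total Variation Restoration using Iterated Conditional Expectation on Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Louchet and Moisan proved that iterating single-pixel conditional expectations (TV-ICE) converges linearly, at an unspecified rate, for gray-level denoising with anisotropic Total Variation. We extend this theorem by taking the expectation over a window of radius $R$. For every local injective forward operator, with isotropic or anisotropic TV, in gray levels or in color, the iteration is a global contraction once $R$ exceeds an explicit threshold independent of the data and of the image size. Its ratio, and the distance from its limit to the posterior mean (TV-LSE), then decay exponentially in $R$. For the original denoising model every radius is allowed, and we compute the exact ratio at $R=0$. We also establish three limits of the single-pixel scheme when the regularization weight $\lambda$ is large compared with the noise level $\sigma$. No local algorithm can accelerate it by more than a constant factor in the worst case. Its limit can lie at a distance of order $\lambda$ from TV-LSE. For some local injective operator, it has several fixed points.

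***Index Terms***— image restoration; total variation; posterior mean; iterated conditional expectation; decay of correlations.

## 1. INTRODUCTION

The model of Rudin, Osher and Fatemi [1] restores an image by maximizing a posterior density built on the Total Variation (TV). Taking the mean of this density instead (TV-LSE) removes the staircasing effect [2], but calls for an integral over all images. Louchet and Moisan [3] therefore applied the Iterated Conditional Expectation (ICE) principle of [4], in which each pixel is repeatedly replaced by its posterior mean given the others. They proved linear convergence to a unique limit for gray-level denoising with anisotropic TV. Abergel, Louchet, Moisan and Zeng [5] obtained the analogous result for Poisson noise.

The argument of [3] relies on the monotonicity of the recursion operator, which a blur generally destroys. Its rate comes from compactness and is not quantified. The questions left open in [3] include inverse problems, color images, and the relation between TV-ICE and TV-LSE.

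We address these three questions by conditioning on the complement of a window, TV-ICE being the case of radius zero. For local injective operators and large enough windows, we prove linear convergence without any monotonicity, and we show that the limit is exponentially close to TV-LSE. The price is that each update becomes an integral over a window, whose size does not depend on that of the image. We also show that the extension is false in general for single pixels.

The main ingredient is a decay of correlations for the non-smooth posterior, uniform in the data and in the boundary values. The closest results we know require more regularity. Cui, Liu and Tong [6] obtain locality estimates under a bounded Hessian or a diagonal dominance condition. Flock, Liu, Dong and Tong [7] study TV deblurring through a smoothed TV, under block diagonal dominance and a restriction on the weight. Ascolani, Lavenant and Zanella [8] bound the convergence rate of the Gibbs sampler for log-concave potentials that are smooth up to a separable term.

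Several of our tools are borrowed. Gaining contraction from large blocks is an idea of Dobrushin and Shlosman [9]. Lemma 1 adapts the classical duality argument based on Bochner's identity (see [10]), and Lemma 2 uses the Chebyshev argument of Gosset and Huang [11]. The obstruction to acceleration in Section 3 is a one-way propagation of information, as in the lower bound of Goyal and Grand-Clément for value iteration [12]. Here it has to be produced inside a model whose interactions are symmetric.

Section 2 defines the scheme, proves the convergence theorem and examines its sharpness. Section 3 is devoted to the limits of the single-pixel algorithm.

## 2. DEFINITION AND PROPERTIES OF WINDOWED TV-ICE

### 2.1. Bayesian formulation of the restoration model

Let $\Omega\subset\mathbb Z^2$ be a rectangle with sides at least 4, with free or periodic boundary, and let $d$ be the sup distance on $\Omega$. An image is a map $u:\Omega\to\mathbb R^m$. A *coordinate* is a pair (pixel, channel), and the distance between two coordinates is that between their pixels. Given data $v$ and parameters $\lambda,\sigma>0$, we consider the posterior distribution

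$$\pi(u)\propto\exp\left(-\frac{\|Au-v\|^2+\lambda J(u)}{2\sigma^2}\right).\tag{1}$$

We assume that, for some $\mu>0$ and some integer $r\ge1$:

**(H1)** $H=A^TA$ satisfies $\mu I\preceq H\preceq I$, and $H_{ij}=0$ when $d(i,j)>r$.

**(H2)** $J$ is a finite sum of convex functions, each depending on a set of pixels of diameter at most $r$. Changing one coordinate by $t$ changes $J$ by at most $4|t|$.

Up to normalization, (H1) covers every invertible convolution with a finitely supported kernel. Assumption (H2) holds with $r=1$ for the anisotropic total variation

$$TV(u)=\sum_{\{x,y\}\text{ adjacent}}|u(x)-u(y)|,$$

for the usual isotropic discretization, and for their color versions with Euclidean coupling of the channels. We call *reference model* the model of [3], that is, $m=1$, $A=I$ and $J=TV$.

### 2.2. The TV-LSE and windowed TV-ICE variants

The TV-LSE estimate is $\hat u_{\rm LSE}=\mathbb E_\pi(u)$. For an integer $R\ge0$, let $W(x,R)=\{y:d(x,y)\le R\}$ and

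$$F_R(w)(x)=\mathbb E_\pi\big(u(x)\,\big|\,u=w\text{ outside }W(x,R)\big).$$

We write $\rho_R$ for the Lipschitz constant of $F_R$ in the $\ell^\infty$ norm, and we set

$$\kappa=\frac{2\lambda}{\sigma},\qquad \ell=\sqrt{\frac{1+\kappa^2}{\mu}},\qquad \xi=r(2r+1)\sqrt m\,\ell,$$

$$\alpha(\kappa)=\sqrt{\frac2\pi}\,\frac{\kappa\,e^{-\kappa^2/2}}{\operatorname{erfc}(\kappa/\sqrt2)}-\kappa^2 .$$

**Theorem 1 (and definition of windowed TV-ICE)** *The following bounds hold for all $v$, $\lambda$ and $\sigma$.*

*(a) Under (H1) and (H2), if $R\ge16\,\xi\ln\xi$, then $\rho_R\le e^{-R/(2\xi)}$.*

*(b) In the reference model, $\rho_R\le\alpha(\kappa)<1$ for every $R\ge0$, and $\rho_0=\alpha(\kappa)$.*

*(c) Let $m=1$, $J=TV$, and let $A$ be the periodic convolution with a nonnegative kernel of sum 1. If the sum $h$ of the squared entries of the kernel exceeds $1/2$, then*

$$\rho_0\le1-(2-1/h)\big(1-\alpha(\kappa/\sqrt h)\big)<1.$$

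*In each case $F_R$ has a unique fixed point $\hat u_R$, and the sequence $u^{n+1}=F_R(u^n)$ satisfies, for every $u^0$,*

$$\|u^n-\hat u_R\|_\infty\le\rho_R^{\,n}\,\|u^0-\hat u_R\|_\infty .$$

*In case (a), moreover,*

$$\|\hat u_R-\hat u_{\rm LSE}\|_\infty\le\frac{2\sigma}{\sqrt\mu}\,e^{-R/(2\xi)}.\tag{2}$$

The theorem of [3] follows from (b) with $R=0$. One has $1-\alpha(\kappa)\sim\sigma^2/(2\lambda^2)$ as $\lambda/\sigma\to\infty$. For the values $\lambda=18.6$ and $\sigma=10$ used in [3], $\alpha(\kappa)\approx0.89$.

### 2.3. The recursion operator

Rescaling the intensities, we assume in all proofs that $\sigma=1$, and we put $\beta=\lambda/2=\kappa/4$. Then $\pi\propto e^{-V}$, where $V=\frac12\|Au-v\|^2+\Psi$ and $\Psi=\beta J$ is $\kappa$-Lipschitz in each coordinate.

To bound $\rho_R$ from above, we may suppose that $\Psi$ is smooth. Indeed, convolution with a narrow product kernel preserves (H2) and changes $\Psi$ by a uniformly small amount, so that $F_R$ converges pointwise as the kernel shrinks. For $J=TV$, it replaces $|\cdot|$ by a smooth, even, convex, 1-Lipschitz function.

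Fix $x$, $W=W(x,R)$ and $w$, and let $\nu$ be the conditional law of $u(W)$ given $u=w$ outside $W$. Its potential has Hessian at least $\mu I$, so the Brascamp–Lieb inequality [13] gives

$$\operatorname{Var}_\nu f\le\mu^{-1}\,\mathbb E_\nu|\nabla f|^2.\tag{3}$$

The same holds for $\pi$. If $i$ is a coordinate at $x$ and $j$ is a coordinate outside $W$, differentiation under the integral yields

$$\frac{\partial F_R(w)_i}{\partial w_j}=-\operatorname{Cov}_\nu(u_i,\partial_jV).\tag{4}$$

By greedy coloring, split the coordinates of $W$ into $q=m(2r+1)^2$ classes $C_1,\dots,C_q$, so that distinct coordinates of one class are at distance greater than $r$. Let $P_k$ be the conditional expectation, under $\nu$, given the coordinates outside $C_k$. In the next two lemmas, $\Psi$ is smooth, and expectations and norms refer to $L^2(\nu)$.

**Lemma 1** *For every $f\in L^2(\nu)$,*

$$\operatorname{Var}f\le4\ell^2\sum_{k=1}^q\|f-P_kf\|^2 .$$

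**Proof** Let $\delta_j\psi=\partial_j\psi-\psi\,\partial_jV$, which defines the adjoint of $-\partial_j$. For a set $S$ of coordinates of $W$, put $\mathcal L_S=\sum_{j\in S}\delta_j\partial_j$, and write $\mathcal L$ when $S$ contains them all. For $\varphi\in C_c^\infty$, two integrations by parts give Bochner's identity

$$\|\mathcal L_S\varphi\|^2=\sum_{i,j\in S}\mathbb E\big[(\partial_{ij}\varphi)^2+\partial_{ij}V\,\partial_i\varphi\,\partial_j\varphi\big].\tag{5}$$

The difficulty is that $\partial_{jj}\Psi$ has no bound independent of the smoothing. Let $\psi=\partial_j\varphi$ and $Y=\|\delta_j\psi\|$. By (5),

$$Y^2=\|\partial_j\psi\|^2+\mathbb E[\psi^2\partial_{jj}V],$$

so that $\|\partial_j\psi\|\le Y$. One more integration by parts gives

$$\mathbb E[\psi^2\partial_{jj}\Psi]=-\mathbb E\big[\partial_j\Psi\;\psi\,(\partial_j\psi+\delta_j\psi)\big]\le2\kappa\|\psi\|\,Y\le\tfrac12Y^2+2\kappa^2\|\psi\|^2 .$$

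Since $H_{jj}\le1$, we get $Y^2\le2\|\partial_j\psi\|^2+(2+4\kappa^2)\|\psi\|^2$, that is,

$$\mathbb E\big[(\partial_j\varphi)^2\,\partial_{jj}V\big]\le\|\partial_{jj}\varphi\|^2+(2+4\kappa^2)\|\partial_j\varphi\|^2 .$$

Now $\partial_{ij}V=0$ for distinct $i,j$ in the same class. Applying (5) to each class, and then to the whole window, we obtain

$$\sum_k\|\mathcal L_{C_k}\varphi\|^2\le2\sum_{i,j}\|\partial_{ij}\varphi\|^2+(2+4\kappa^2)\sum_j\|\partial_j\varphi\|^2\le4\ell^2\|\mathcal L\varphi\|^2 .$$

As $P_k\mathcal L_{C_k}\varphi=0$, it follows that

$$|\langle f,\mathcal L\varphi\rangle|=\Big|\sum_k\langle f-P_kf,\mathcal L_{C_k}\varphi\rangle\Big|\le2\ell\,\|\mathcal L\varphi\|\Big(\sum_k\|f-P_kf\|^2\Big)^{1/2}.$$

It remains to see that the functions $\mathcal L\varphi$ are dense among centered functions. A function $f_0\in L^2(\nu)$ orthogonal to all of them is smooth and satisfies $\mathcal Lf_0=0$, by elliptic regularity. Testing this equation against $\chi^2f_0$, with $\chi\in C_c^\infty$, gives $\mathbb E[\chi^2|\nabla f_0|^2]\le4\,\mathbb E[f_0^2|\nabla\chi|^2]$. Letting $\chi$ increase to 1 with $\|\nabla\chi\|_\infty\to0$ shows that $f_0$ is constant. □

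**Lemma 2** *If $f,g\in L^2(\nu)$ depend on two sets of coordinates at distance at least $D$, then*

$$|\operatorname{Cov}(f,g)|\le2e^{-D/\xi}\sqrt{\operatorname{Var}f\,\operatorname{Var}g}.$$

**Proof** We may assume that $D>0$ and that $f,g$ are centered. The operator $M=q^{-1}\sum_kP_k$ is self-adjoint and nonnegative. By Lemma 1, its spectrum on centered functions lies in $[0,1-\gamma]$, with $\gamma=1/(4q\ell^2)$.

Given the other coordinates, those of $C_k$ are independent, and the law of each depends only on the coordinates within distance $r$ of it. Hence, if $\tilde g$ depends only on a set $S$ of coordinates, $P_k\tilde g$ is its conditional expectation given the coordinates outside $S\cap C_k$. This has two consequences. First, $M\tilde g$ depends only on the $r$-neighborhood of $S$. Second, $\langle f,M\tilde g\rangle=\langle f,\tilde g\rangle$ if $f$ does not depend on $S$.

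By induction, $\langle f,M^kg\rangle=\langle f,g\rangle$ for all $k\le n:=\lceil D/r\rceil$. Thus $\langle f,g\rangle=\langle f,p(M)g\rangle$ for every polynomial $p$ of degree at most $n$ with $p(1)=1$. With $Q_n$ the Chebyshev polynomial of the first kind, choose

$$p(t)=Q_n\Big(\frac{2t}{1-\gamma}-1\Big)\Big/Q_n\Big(\frac{1+\gamma}{1-\gamma}\Big).$$

On $[0,1-\gamma]$,

$$|p|\le2\Big(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\Big)^n\le2e^{-2n\sqrt\gamma}\le2e^{-D/\xi}.\qquad\square$$

The last lemma provides the exact constant in (b).

**Lemma 3** *Let $X$ have density $p(s)\propto e^{-(s-t)^2/2-\psi(s)}$ on $\mathbb R$, where $\psi$ is $\kappa$-Lipschitz. Then $\operatorname{Var}X\ge1-\alpha(\kappa)>0$, with equality when $\psi(s)=\kappa|s-t|$.*

**Proof** Take $t=0$. For $\psi=\kappa|\cdot|$, integration by parts gives $\mathbb EX^2=1-\kappa\,\mathbb E|X|$ and $\mathbb E|X|+\kappa=2p(0)$. Computing $p(0)$, we find $\operatorname{Var}X=1-\alpha(\kappa)\in(0,1)$.

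If $\psi$ is affine, the variance is 1. Otherwise $\mathbb EX=-\mathbb E\psi'(X)\in(-\kappa,\kappa)$. The mean of the density $p_c(s)\propto e^{-s^2/2-\kappa|s-c|}$ is continuous in $c$ and tends to $\pm\kappa$ as $c\to\pm\infty$, so we can choose $c$ to make it equal to $\mathbb EX$.

The function $\ln(p/p_c)$ is nonincreasing before $c$ and nondecreasing after $c$. Hence, unless $p=p_c$, the set $\{p<p_c\}$ is a nonempty interval. It cannot be unbounded, because the masses and the means agree. If $s_1,s_2$ are its endpoints, then $\int(s-s_1)(s-s_2)(p-p_c)\,ds\ge0$. Therefore $\operatorname{Var}X$ is at least the variance of $p_c$.

This last variance is $(\ln Z)''(-c)$, where $Z(y)=\int e^{ys-s^2/2-\kappa|s|}ds$. The Laplace density is a mixture of centered Gaussians [14], and therefore so is $p_0$. Consequently $\ln Z(y)=\ln Z(0)+K(y^2/2)$, where $K$ is the cumulant generating function of a bounded positive variable. Since $K$ is convex,

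$$(\ln Z)''(y)=K'(y^2/2)+y^2K''(y^2/2)\ge K'(0)=(\ln Z)''(0)=1-\alpha(\kappa).\qquad\square$$

### 2.4. Proof of Theorem 1

*(a)* The derivative (4) vanishes unless $R<d(x,j)\le R+r$. This leaves at most $4mr(2R+r+1)\le8mr^2(R+1)$ coordinates $j$. For each of them, $\partial_jV$ depends only on coordinates at distance at least $R+1-r$ from $x$.

By (3), $u_i$ has standard deviation at most $\mu^{-1/2}\le\ell$. The function $\partial_jV$ is the sum of an affine function with gradient of norm at most 1 and of a function bounded by $\kappa$. Its standard deviation is thus at most $\mu^{-1/2}+\kappa\le\sqrt2\,\ell$. By Lemma 2, the modulus of (4) is at most $2\sqrt2\,\ell^2e^{-(R+1-r)/\xi}$.

Since $\xi\ge3r$ and $\xi^2\ge9mr^2\ell^2$, we obtain

$$|F_R(w)_i-F_R(w')_i|\le\sum_jc_{ij}|w_j-w'_j|,\qquad\sum_jc_{ij}\le4(R+1)\xi^2e^{-R/\xi},\tag{6}$$

with constants $c_{ij}\ge0$ that do not depend on the smoothing. The quantity $4(R+1)\xi^2e^{-R/(2\xi)}$ decreases for $R\ge2\xi$. At $R=16\xi\ln\xi$ it is at most $68\,\xi^{-5}\ln\xi$, which is less than 1 because $\xi\ge3$. This proves the bound on $\rho_R$.

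By the tower property, $\hat u_{\rm LSE}=\mathbb E_\pi F_R(u)$. Using (6), and (3) for $\pi$, we get

$$|F_R(\hat u_{\rm LSE})_i-(\hat u_{\rm LSE})_i|\le\sum_jc_{ij}\,\mathbb E_\pi|u_j-\mathbb E_\pi u_j|\le\mu^{-1/2}e^{-R/(2\xi)}.\tag{7}$$

*(b)* The densities $\pi$ and $\nu$ are log-supermodular, since the pair interactions are convex functions of differences. The FKG inequality [15] states that, under such a density, two nondecreasing square-integrable functions have nonnegative covariance.

For $j\notin W$, the function $\partial_jV$ is nonincreasing in $u(W)$. Hence (4) is nonnegative, and $F_R$ is monotone. Next, $\sum_{j\in\Omega}\partial_j\Psi=0$, because $TV$ is invariant under the addition of a constant. Also, $\operatorname{Cov}_\nu(u(x),\partial_yV)=\mathbf 1_{y=x}$ for $y\in W$, by integration by parts. Therefore

$$\sum_{j\notin W}\frac{\partial F_R(w)(x)}{\partial w_j}=\sum_{y\in W}\operatorname{Cov}_\nu(u(x),\partial_y\Psi)=1-\sum_{y\in W}\operatorname{Cov}_\nu(u(x),u(y))\le1-\operatorname{Var}_\nu u(x).$$

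The last variance is at least the mean conditional variance of $u(x)$ given all other pixels. By Lemma 3, this is at least $1-\alpha(\kappa)$. Thus $\rho_R\le\alpha(\kappa)$.

For the equality, return to the unsmoothed model. Take a pixel $x$ with four neighbors and a constant image $w\equiv c$. Then $F_0(w)(x)-c$ is the mean of the density proportional to $e^{-z^2/2+(v(x)-c)z-\kappa|z|}$. By Lemma 3, the derivative of $F_0(w)(x)$ with respect to $c$, at $c=v(x)$, equals $\alpha(\kappa)$.

*(c)* Here $H_{xx}=h$, the entries of $H$ are nonnegative, and $\sum_{y\ne x}H_{xy}=1-h$. Let $s=\operatorname{Var}_\nu u(x)$, with $W=\{x\}$. By (4),

$$\frac{\partial F_0(w)(x)}{\partial w(y)}=-H_{xy}\,s-\operatorname{Cov}_\nu(u(x),\partial_y\Psi)\qquad(y\ne x).$$

As in (b), the terms $-\operatorname{Cov}_\nu(u(x),\partial_y\Psi)$ are nonnegative, and their sum is $\operatorname{Cov}_\nu(u(x),\partial_x\Psi)=1-hs$. The moduli of the derivatives thus add up to at most $1-(2h-1)s$. After rescaling, Lemma 3 gives $hs\ge1-\alpha(\kappa/\sqrt h)$, which proves (c).

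In all three cases, Banach's theorem applies on the whole space of images. In case (a), $\rho_R\le1/2$ and

$$\|\hat u_R-\hat u_{\rm LSE}\|_\infty\le\frac{\|F_R(\hat u_{\rm LSE})-\hat u_{\rm LSE}\|_\infty}{1-\rho_R},$$

so (2) follows from (7). □

### 2.5. Sharpness of the bounds

In the reference model with $\lambda\ge\sigma$, the length $\xi$ is of order $\lambda/\sigma$. The next result shows that this order cannot be lowered in the exponent of (a), and that the threshold $1/2$ in (c) cannot be lowered either.

**Theorem 2** *(i) Consider the reference model with $v=0$ on a periodic $L\times L$ domain. If $\lambda>12\sigma$ and $L\ge\max(4R+4,\lambda/\sigma)$, then*

$$\rho_R\ge\tfrac12\,(1-12\sigma/\lambda)^{R+1}.$$

*(ii) In the setting of Theorem 1(c), but with $h<1/2$, the single-pixel iteration diverges for some $u^0$, whatever $v$, $\lambda$ and $\sigma$.*

**Proof** *(i)* The law $\pi$ is centered. Let $S_n$ be the sum of $u$ over column $n$, and let

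$$c(n)=\mathbb E[u(0)S_n]=\mathbb E[S_0S_n]/L.$$

By FKG, $c(n)\ge0$. The spatial mean of $u$ is $\mathcal N(0,L^{-2})$ and is independent of the rest of $u$. Hence $\sum_{n=0}^{L-1}c(n)=1$.

We first bound $c(0)$. A Laplace variable of rate $\beta$ is a centered Gaussian whose variance $t$ is exponential with rate $\beta^2/2$ [14]. Given the value $z$ of the variable, the mean of $t$ is $|z|/\beta+1/\beta^2$. Introduce such a variance $t_e$ on each edge $e$. Given these variances, $u$ is a centered Gaussian with precision form $\|u\|^2+\sum_e(\nabla_eu)^2/t_e$.

The identity $\mathbb E\langle u,\nabla V\rangle=L^2$ and translation invariance give $\beta\,\mathbb E|\nabla_eu|\le1$ on horizontal edges. So $\mathbb Et_e\le2/\beta^2$ on these edges. With $k_0=\lceil\beta\rceil$, write

$$S_0=\frac1{k_0}\sum_{n=0}^{k_0-1}S_n-\sum_{n=0}^{k_0-2}\Big(1-\frac{n+1}{k_0}\Big)(S_{n+1}-S_n).$$

The variance of a linear form under a Gaussian law is its squared dual norm for the precision form. By Cauchy–Schwarz, the conditional variance of $S_0$ is therefore at most $L/k_0$ plus the sum of $t_e$ over the $L(k_0-1)$ edges involved. Thus

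$$c(0)\le\frac1{k_0}+\frac{2(k_0-1)}{\beta^2}\le\frac3\beta .$$

Next, consider the symmetric transfer kernel between consecutive columns. It has Gaussian decay, and it is positive definite because $e^{-\beta|s|}$ has a positive Fourier transform. Expanding in its eigenfunctions, with eigenvalues $\gamma_i>0$, gives

$$c(n)=\sum_{i,j}w_{ij}\,\gamma_i^n\gamma_j^{L-n}\qquad(0\le n\le L),$$

with $w_{ij}\ge0$. Hence $G(k)=\sum_{n=0}^{\lfloor L/2\rfloor}c(k+n)$ is log-convex for $0\le k\le R+1$. Since $c(n)=c(L-n)$, we have $G(0)\ge1/2$. Also $G(0)-G(1)\le c(0)$. It follows that $G(R+1)\ge\frac12(1-6/\beta)^{R+1}$.

Finally, let $f(u)=F_R(u)(0)$, a nondecreasing function. For $y\notin W(0,R)$ we have $\operatorname{Cov}(u(0),u(y))=\operatorname{Cov}(f,u(y))$. The columns appearing in $G(R+1)$ lie outside $W(0,R)$. By FKG, and by Gaussian integration by parts in the spatial mean,

$$G(R+1)\le\operatorname{Cov}\Big(f,\sum_{y\in\Omega}u(y)\Big)=\mathbb E\Big[\frac{d}{dt}f(u+t)\Big|_{t=0}\Big]\le\rho_R .$$

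*(ii)* The identity $\mathbb E_\nu\partial_xV=0$ gives

$$\Big|hF_0(w)(x)+\sum_{y\ne x}H_{xy}w(y)-(A^Tv)(x)\Big|\le\kappa.\tag{8}$$

The spatial means therefore satisfy $\bar u^{n+1}=-\frac{1-h}h\bar u^n+O(1)$, with $\frac{1-h}h>1$. They are unbounded if $|\bar u^0|$ is large enough. □

## 3. LIMITS OF THE SINGLE-PIXEL ALGORITHM

The case $R=0$ has the advantage of a closed formula [3]. One may hope to keep this formula and to obtain, by momentum or damping, a faster or more general algorithm. We now show that there are obstructions. In this section $\Omega$ is periodic, $m=1$, $J=TV$, and $\hat u_{\rm ICE}=\hat u_0$.

**Theorem 3** *There are absolute constants $c,C>0$ such that the following statements hold whenever $\lambda\ge C\sigma$.*

*(a) Let $A=I$ and $n\ge0$, and let the sides of $\Omega$ be at least $2n+4$. There are two data images, with values in $[-C\lambda,C\lambda]$, that coincide on $W(0,n)$ and whose TV-ICE limits differ at the pixel $0$ by at least $c\lambda\exp(-Cn\sigma^2/\lambda^2)$.*

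*(b) If $A=I$ and the width of $\Omega$ is a multiple of 4, there is a data image for which the spatial means of $\hat u_{\rm ICE}$ and $\hat u_{\rm LSE}$ differ by at least $c\lambda$.*

*(c) If the width of $\Omega$ is a multiple of 4, there are an operator $A$ satisfying (H1) with $r=3$ and $\mu\ge c$, and a data image, for which $F_0$ has at least two fixed points.*

Say that an algorithm has *range* $n$ if its output at each $x$ depends only on the data in $W(x,n)$. This covers $n$ rounds of any scheme that exchanges values between neighbors, with or without momentum. It does not cover multigrid methods or global line searches.

By (8), $n$ steps of TV-ICE from $u^0=v$ have error at most $2\lambda\,\alpha(\kappa)^n$. Together with (a), this shows that on large domains, and for $\delta/\lambda$ small enough, the least range giving worst-case accuracy $\delta$ is

$$\Theta\big((\lambda/\sigma)^2\ln(\lambda/\delta)\big).$$

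So plain TV-ICE is optimal, up to a constant factor, among local algorithms for its own limit.

TV-LSE needs a much smaller range. Integration by parts gives $\|v-\hat u_{\rm LSE}\|_\infty\le2\lambda$. By Theorem 1(a) and (7), $F_R(v)$ is then within $(2\lambda+\sigma)e^{-R/(2\xi)}$ of $\hat u_{\rm LSE}$ when $R\ge16\xi\ln\xi$. Up to logarithms, a range $\lambda/\sigma$ is enough.

### 3.1. A periodic pattern with drift

Recall that $\sigma=1$ and $\beta=\lambda/2$, and put $\varepsilon=\beta^{-2}$. For $p\in\mathbb R^4$, let $g(\varepsilon,\tau,p)$ be the mean of a variable $Z$ with density proportional to

$$\exp\Big(-\frac{\varepsilon z^2}2+\tau z-\sum_{i=1}^4|z-p_i|\Big).$$

We also allow $\varepsilon=0$ when $|\tau|<4$. For $A=I$, the change of variable $u(x)=w(x)+z/\beta$ gives

$$F_0(w)(x)=w(x)+\frac1\beta\,g\Big(\varepsilon,\ \frac{v(x)-w(x)}\beta,\ \big(\beta(w(y)-w(x))\big)_{y}\Big),\tag{9}$$

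where $y$ runs over the right, left, upper and lower neighbors of $x$.

By dominated convergence, $g$ and its derivatives

$$\partial_\tau g=\operatorname{Var}Z>0,\qquad\partial_{p_i}g=\operatorname{Cov}(Z,\operatorname{sign}(Z-p_i))>0$$

are jointly continuous, up to $\varepsilon=0$. The function $g(\varepsilon,\cdot,p)$ has a unique zero $\tau(\varepsilon,p)$, which lies in $(-4,4)$. For $\varepsilon>0$ this follows from $\varepsilon g=\tau-\sum_i\mathbb E\operatorname{sign}(Z-p_i)$. For $\varepsilon=0$ it follows from $g\to\pm\infty$ as $\tau\to\pm4$. The function $\tau$ and its derivatives in $p$ are jointly continuous.

Identify $U\in\mathbb R^{\mathbb Z/4}$ with the image equal to $U_k$ on the columns congruent to $k$ modulo 4, and set

$$p^k(U)=(U_{k+1}-U_k,\ U_{k-1}-U_k,\ 0,\ 0).$$

Take $U^*=(0,0,N,2N)$ and $p^k=p^k(U^*)$. Let $a_k$, $b_k$, $s_k$ be the derivatives of $g$ with respect to $p_1$, $p_2$, $\tau$ at the point $(0,\tau(0,p^k),p^k)$.

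**Lemma 4** *For $N$ large enough,*

$$a_0a_1a_2a_3\ne b_0b_1b_2b_3\qquad\text{and}\qquad\frac{b_0}{s_0}+\frac{a_1}{s_1}<\frac{b_2}{s_2}.$$

**Proof** Let $n_k\in\{2,3\}$ be the number of zero entries of $p^k$. For $\varepsilon=0$, the density of $Z$ is proportional to $e^{\tau'z-\phi_k(z)}$, where $\tau'=\tau+\sum_i\operatorname{sign}p^k_i$ and

$$\phi_k(z)=n_k|z|+2\sum_{p_i^k\ne0}\big(z\operatorname{sign}p^k_i-|p^k_i|\big)_+ .$$

For fixed $|\tau'|<2$, its mean converges as $N\to\infty$ to that of the density proportional to $e^{\tau'z-n_k|z|}$, which has the sign of $\tau'$. So the value of $\tau'$ that centers $Z$ tends to 0. The normalizing constant and $s_k$ then have positive finite limits.

When $Z$ is centered, $\partial_{p_i}g$ is twice the integral of $|Z|$ over the half-line starting at $p_i^k$ and pointing away from the origin (either half-line if $p_i^k=0$). Since $2\le|\phi_k'|\le6$, this equals $\exp(-\phi_k(p^k_i)+o(N))$. We obtain:

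| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $(p^k_1,p^k_2)$ | $(0,2N)$ | $(N,0)$ | $(N,-N)$ | $(-2N,-N)$ |
| $\lim\,-N^{-1}\ln a_k$ | 0 | 3 | 2 | 6 |
| $\lim\,-N^{-1}\ln b_k$ | 6 | 0 | 2 | 2 |

The last two rows add up to 11 and 10, which gives the first claim. The second follows from $\min(6,3)>2$. □

We fix such an $N$. The first inequality means that the linearized iteration has a drift around this pattern, although $TV$ is symmetric under reflection.

### 3.2. Proof of Theorem 3

*(a)* By Lemma 4, the cyclic system $a_kD_k-b_kD_{k-1}=1$, $k\in\mathbb Z/4$, has a solution, because its homogeneous version has only the zero solution. Define $\chi:\mathbb Z\to\mathbb R$ by $\chi(0)=0$ and $\chi(k+1)-\chi(k)=D_k$. Put $\chi^*=\max_{|k|\le n+1}\chi(k)$ and $\Gamma=1+\max_ks_k$.

For $x=(x_1,x_2)\in W(0,n+1)$ and a small $\eta>0$, let

$$u(x)=U^*_{x_1}/\beta,\qquad\theta(x)=\eta\exp\big(\Gamma\varepsilon(\chi(x_1)-\chi^*)\big)\in(0,\eta].$$

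Extend $u$ and $\theta$ by zero, and put $w=u+\beta\theta$. Define the first data image by

$$v(x)=u(x)+\beta\,\tau\big(\varepsilon,(\beta(u(y)-u(x)))_y\big).$$

By (9), its TV-ICE limit is $u$. Let $v'=v$ on $W(0,n)$ and $v'=w+4\beta$ elsewhere. Both images are bounded by $C\lambda$.

Let $F_0'$ be the operator associated with $v'$. We claim that $F_0'(w)\ge w$. Outside $W(0,n)$, this follows from (8). At a pixel $x\in W(0,n)$ with $x_1\equiv k$, the arguments of $g$ in (9) are $\varepsilon$, $\tau(\varepsilon,p^k)-\theta(x)$, and

$$p^k+\theta(x)\Big(\frac{e^{\Gamma\varepsilon D_k}-1}\varepsilon,\ \frac{e^{-\Gamma\varepsilon D_{k-1}}-1}\varepsilon,\ 0,\ 0\Big).$$

Since $g(\varepsilon,\tau(\varepsilon,p^k),p^k)=0$, the mean value theorem shows that $g$ takes there the value

$$\theta(x)\big(-s_k+\Gamma(a_kD_k-b_kD_{k-1})+o(1)\big)=\theta(x)\big(\Gamma-s_k+o(1)\big).$$

The term $o(1)$ tends to 0 with $(\varepsilon,\eta)$, uniformly in $x$ and $n$. We can therefore fix an absolute $\eta>0$ such that the claim holds for all small enough $\varepsilon$.

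By monotonicity, the iterates of $F_0'$ started from $w$ increase, so their limit is at least $w$. The two limits thus differ at 0 by at least

$$\beta\theta(0)\ge\beta\eta\exp\big(-\Gamma\varepsilon(n+1)\max_k|D_k|\big).$$

As $\beta=\lambda/2$ and $\varepsilon=4/\lambda^2$, this proves (a).

*(b)* Let $T_\varepsilon(U)_k=\tau(\varepsilon,p^k(U))$. By implicit differentiation, the Jacobian $\Lambda$ of $T_0$ at $U^*$ is given by

$$(\Lambda e)_k=\frac{a_k(e_k-e_{k+1})+b_k(e_k-e_{k-1})}{s_k}.\tag{10}$$

For $e=(1,1,0,0)$, Lemma 4 yields

$$\sum_k(\Lambda e)_k=\frac{b_0}{s_0}+\frac{a_1}{s_1}-\frac{b_2}{s_2}-\frac{a_3}{s_3}<0.\tag{11}$$

So $U\mapsto\sum_kT_0(U)_k$ is not constant, and it is nonzero at some $U$.

For the data $v=U/\beta+\beta T_\varepsilon(U)$, equation (9) gives $\hat u_{\rm ICE}=U/\beta$. For small $\varepsilon$, the spatial means of $v$ and $\hat u_{\rm ICE}$ thus differ by at least $c\lambda$. On the other hand, $\hat u_{\rm LSE}$ has the same spatial mean as $v$, because under $\pi$ the spatial mean of $u$ is a Gaussian centered at that of $v$.

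*(c)* At every $U$, the Jacobian of $T_0$ has the form (10) with positive coefficients. By the matrix-tree theorem, its adjugate is $\mathbf 1\,\omega(U)^T$, where $\omega(U)$ is a positive left null vector. By symmetry, $\omega(0)$ is proportional to $\mathbf 1$. By (11), $\omega(U^*)$ is not. We can therefore choose $\zeta\in\mathbb R^4$ with $\zeta\cdot\mathbf 1>0>\zeta\cdot\omega(U^*)$.

The matrix

$$\frac{\zeta\zeta^T}{\zeta\cdot\mathbf 1}+I-\frac14\mathbf 1\mathbf 1^T$$

is positive definite and maps $\mathbf 1$ to $\zeta$. Let $B\preceq I$ be a positive multiple of it. Let $H$ act as $B$ on each horizontal group of pixels $\{4i,\dots,4i+3\}\times\{x_2\}$, and let $A=H^{1/2}$. Then (H1) holds with $r=3$ and an absolute $\mu$.

Choose $v$ so that $A^Tv/\beta$ is the periodic image associated with some $Y\in\mathbb R^4$. The change of variable used for (9) shows that $U/\beta$ is a fixed point of $F_0$ if and only if $\Phi_\varepsilon(U)=Y$, where

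$$\Phi_\varepsilon(U)_k=\varepsilon(BU)_k+\tau\big(\varepsilon B_{kk},p^k(U)\big).$$

The Jacobian of $\Phi_\varepsilon$ at $U$ is $\varepsilon B+\Lambda_\varepsilon$. Here $\Lambda_\varepsilon\mathbf 1=0$, and $\Lambda_\varepsilon$ tends to the Jacobian of $T_0$ at $U$ as $\varepsilon\to0$. Hence

$$\det(\varepsilon B+\Lambda_\varepsilon)=\varepsilon\operatorname{tr}\big(\operatorname{adj}(\Lambda_\varepsilon)B\big)+O(\varepsilon^2)=\varepsilon\big(\omega(U)\cdot B\mathbf 1+o(1)\big).$$

For small $\varepsilon$, this determinant is positive at $0$ and negative at $U^*$. An injective continuous map from $\mathbb R^4$ to itself has constant local degree, and at a regular point of a $C^1$ map this degree is the sign of the Jacobian determinant. So $\Phi_\varepsilon$ is not injective, and some $Y$ has two preimages. □

By Theorem 3(c), no damping or change of update order can give single-pixel ICE an initialization-independent limit for all local injective operators, since such changes keep the fixed points. By Theorem 3(b), the resemblance to TV-LSE observed in [3] is not uniform in the data and the parameters. Large windows restore both properties. The radius required in Theorem 1(a) is conservative, however, and we make no claim of practical efficiency for it. Non-injective operators are not covered. We also do not know whether small windows suffice for color or isotropic denoising.
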